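# A Short Proof of the Neur2BiLO Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Neur2BiLO, introduced by Dumouchelle, Julien, Kurtz, and Khalil, replaces the follower's value function in a bilevel problem with a prediction and charges a penalty $\lambda$ per unit of shortfall. For min–max problems and $\lambda>1$, their main theorem bounds the optimality gap by $(1+\lambda)\alpha+(1+1/\lambda)\Delta$. Here $\alpha$ is the prediction error and $\Delta$ is the largest jump between attainable objective values. We prove the stronger bound $(1+\lambda)\alpha$, for all $\lambda\ge1$, by one chain of four inequalities with no lemma or case distinction. This bound is tight and holds for every solution the method returns, with or without coupling constraints. We also show that, contrary to the original statement, the method can fail to return a solution when coupling constraints are present.

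## 1 Introduction

**A motivating application.** In *knapsack interdiction*, a leader removes at most $k$ items and a follower packs the most profitable knapsack from the rest. The leader wants this profit to be small:

$$
\min_{x\in\{0,1\}^n,\ \sum_i x_i\le k}\ \ \max_{y\in\{0,1\}^n}\big\{p^\top y:\ a^\top y\le b,\ x+y\le \mathbf 1\big\}.
$$

Evaluating even one leader decision requires solving a knapsack problem. Neur2BiLO [1] instead predicts the follower's profit with a neural network and chooses $x$ by solving a single-level surrogate problem. If every prediction is correct to within $\alpha$, how much can the leader lose?

**Scope of this work.** Theorem 3.1 of [1] answers this question for bilevel problems whose two levels share an objective. Its proof [1, Appendix D] tracks the follower response chosen by the surrogate. It computes the optimal slack and then locates that response through a lemma that treats overprediction and underprediction separately, each by contradiction. The second case splits again and introduces $\Delta$. Finally, the lemma is applied at two leader decisions.

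The algorithm discards this follower response, and the proof does not need to locate it. Two observations about the surrogate's *objective value* are enough:

1. **The surrogate cost is at least the prediction:** The slack covers any shortfall of the follower's objective below the prediction, and each unit of slack costs at least one.
2. **A slack of $\alpha$ admits every true solution:** Any bilevel-feasible pair is feasible for the surrogate at an extra cost of $\lambda\alpha$.

The first observation loses $\alpha$ and the second loses $\lambda\alpha$. Section 3.2 states the resulting theorem, and Appendix B gives the complete proof in a few lines.

## 2 Background

We use the model of [1] in the case covered by its theorem, where both levels have the objective $f$:

$$
\begin{aligned}
\min_{x\in\mathcal X,\ y}\quad & f(x,y)\\
\text{s.t.}\quad & G(x,y)\ge0,\\
& y\in\operatorname*{arg\,max}_{y'\in\mathcal Y}\{f(x,y'):\ g(x,y')\ge0\}.
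\end{aligned}
\tag{1}
$$

The function $f$ is real-valued, and $G,g$ are vector-valued. We write $\mathrm{opt}$ for the optimal value of (1). Components of $G$ that depend on $y$ are called *coupling constraints*.

**Assumptions.** Throughout, we keep Assumptions 1(i) and 2 of [1]:

1. For each $x\in\mathcal X$, some $y\in\mathcal Y$ satisfies $g(x,y)\ge0$.
2. For each $x\in\mathcal X$, the follower's maximum is attained.

**Value function reformulation.** Let

$$
\Phi(x)=\max_{y\in\mathcal Y}\{f(x,y):\ g(x,y)\ge0\}.
$$

A pair $(x,y)\in\mathcal X\times\mathcal Y$ is feasible for (1) exactly when

$$
G(x,y)\ge0,\qquad g(x,y)\ge0,\qquad f(x,y)=\Phi(x).
\tag{2}
$$

## 3 Methodology

### 3.1 Neur2BiLO

This subsection recalls the algorithm of [1].

**Lower-level approximation.** Let $\mathrm{NN}:\mathcal X\to\mathbb R$ be the predictor of $\Phi$, denoted $\mathrm{NN}^l(\cdot\,;\Theta)$ in [1]. Its architecture plays no role here. The algorithm first computes an optimal solution $(x^\star,\tilde y,s^\star)$ of the surrogate

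$$
\begin{aligned}
\min_{x\in\mathcal X,\ y\in\mathcal Y,\ s\ge0}\quad & f(x,y)+\lambda s\\
\text{s.t.}\quad & G(x,y)\ge0,\quad g(x,y)\ge0,\\
& f(x,y)\ge \mathrm{NN}(x)-s.
\end{aligned}
\tag{3}
$$

As in [1], this minimum is understood to be attained whenever the surrogate is solved.

**Bilevel feasibility.** The algorithm keeps $x^\star$ and recomputes the follower's response:

1. Solve the follower's problem to obtain $\Phi(x^\star)$.
2. Find $y^\star\in\mathcal Y$ such that $(x^\star,y^\star)$ satisfies (2), and return this pair.

In [1], Step 2 minimizes the leader's objective over these $y^\star$. With a shared objective, all of them have the same value.

### 3.2 Approximation guarantees

Suppose that, for some $\alpha\ge0$,

$$
|\mathrm{NN}(x)-\Phi(x)|\le\alpha\qquad\text{for all }x\in\mathcal X.
\tag{4}
$$

Let $\Delta\ge0$ be the supremum, over $x\in\mathcal X$, of the gaps between consecutive elements of

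$$
\{f(x,y):\ y\in\mathcal Y,\ G(x,y)\ge0,\ g(x,y)\ge0\},
$$

with $\Delta=0$ if there are no such gaps. Theorem 3.1 of [1] asserts that, for $\lambda>1$, Neur2BiLO returns a feasible solution of (1) satisfying

$$
f(x^\star,y^\star)\le \mathrm{opt}+(1+\lambda)\alpha+\Big(1+\frac1\lambda\Big)\Delta.
\tag{5}
$$

We prove the following in Appendix B.

**Theorem 3.1.** *Let $\lambda\ge1$ and suppose (4) holds. Every optimal solution $(x^\star,\tilde y,s^\star)$ of (3) satisfies*

$$
\Phi(x^\star)\le\mathrm{opt}+(1+\lambda)\alpha.
\tag{6}
$$

*Neur2BiLO returns a feasible solution $(x^\star,y^\star)$ of (1), of value $\Phi(x^\star)$, whenever (1) has a feasible solution with leader decision $x^\star$. Without coupling constraints, this is always the case.*

Since $\Delta\ge0$, inequality (6) gives (5) for every pair that Neur2BiLO returns, with no restriction on $G$.

**Limitations.** The proof in [1] takes the success of Step 2 as given. With coupling constraints, this does not follow from the assumptions. In Example A.1, problem (1) is feasible, but no feasible solution has leader decision $x^\star$. In such a run the algorithm returns nothing, and the original statement is false as printed. Theorem 3.1 proves that statement in every other run, and hence in all cases where it is true.

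## 4 Further Results

The proof of Theorem 3.1 uses nothing from this section.

**Q1: Can the bound be improved?** No. For any $\alpha>0$, $\lambda\ge1$, and prescribed finite value of $\Delta$, Example A.2 attains the gap $(1+\lambda)\alpha$. It also gives gaps arbitrarily close to this value with a unique optimal leader decision in the surrogate. The worst case is therefore independent of $\Delta$.

**Q2: Which penalty has the best guarantee?** The best choice is $\lambda=1$, with worst-case gap $2\alpha$. This value is used in the main experiments of [1], although the theorem there excludes it. When $\Delta>\alpha>0$, the choice $\lambda=\sqrt{\Delta/\alpha}$ minimizes the right-hand side of (5), but by Q1 its true worst-case gap is larger than $2\alpha$. For $0\le\lambda<1$, Example A.3 shows that the gap can be arbitrarily large even with exact predictions and $\Delta=0$.

**Q3: Can a solution be guaranteed under coupling constraints?** Yes, with a small change to the algorithm, if $\mathcal X$ is finite and (1) is feasible. Whenever Step 2 fails, delete $x^\star$ from $\mathcal X$ and solve (3) again. For binary variables, this is the standard no-good cut [2].

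A deleted decision belongs to no feasible solution of (1), so the feasible set of (1) and $\mathrm{opt}$ are unchanged. In particular, the surrogate stays feasible, and Step 2 succeeds within $|\mathcal X|$ rounds. Theorem 3.1, applied to the last round, bounds the returned value by $\mathrm{opt}+(1+\lambda)\alpha$.

## 5 Related Work

**Learning for bilevel optimization.** The algorithm, the error model (4), and the guarantee (5) are due to Dumouchelle et al. [1]. Theirs is the only earlier proof of (5) that we know. Zhou et al. [3] also learn the follower's value function, and their Proposition 6 bounds the uniform prediction error. Elrefaei et al. [4] use surrogate (3) and the same repair step for knapsack interdiction, with a graph neural network as the predictor. Theorem 3.1 covers their method when $\lambda\ge1$, (4) holds, and the surrogate is solved to optimality.

**Optimizing an approximate objective.** It is classical that minimizing a uniform $\alpha$-approximation of a function loses at most $2\alpha$; see, for example, [5, Lemma 4.2]. Dumouchelle et al. use this argument for their *upper-level* approximation, which minimizes the prediction directly [1, Section 3.3]. Wang and Wang [6, Proposition 1] give a multiplicative version for min–max problems. Our proof follows the same comparison principle. What we add is that it applies directly to the penalized objective of (3), although the surrogate's follower response need not be optimal.

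## 6 Conclusion

The Neur2BiLO guarantee follows from comparing the surrogate optimum with a true solution that is given slack $\alpha$. This comparison removes the term in $\Delta$, includes $\lambda=1$, and gives the exact worst-case gap. It relies on both levels sharing an objective. Guarantees for different objectives would need further assumptions relating the two.

## A Examples Showing the Limits of the Guarantee

In each example, $\mathcal X=\{0,1\}$ and both assumptions of Section 2 hold. The predictors are affine, so a ReLU network can represent them.

**Example A.1 (Step 2 can fail).** Fix $\alpha>0$ and $\lambda\ge1$. Take $\mathcal Y=\{0,1\}$, no follower constraints, and

$$
f(x,y)=\alpha(y-x),\qquad G(x,y)=1-x-y,\qquad \mathrm{NN}(x)=-\alpha x.
$$

The follower always chooses $y=1$, so $\Phi(x)=\alpha(1-x)$ and (4) holds. The only feasible solution of (1) is $(0,1)$.

In (3), the triple $(1,0,0)$ is feasible with cost $-\alpha$, while every triple with $x=0$ has nonnegative cost. Hence $x^\star=1$, and Step 2 has no solution.

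**Example A.2 (The bound is tight).** Fix $\alpha>0$, $\lambda\ge1$, $D\ge0$, and $0<c\le(1+\lambda)\alpha$. Take no leader constraints and

$$
\mathcal Y=[0,\alpha]\cup\{\alpha+D\},\qquad f(x,y)=cx-y,\qquad g(x,y)=(\alpha+D)x-y.
$$

The attainable objective values are $\{0\}$ at $x=0$ and $[c-\alpha,c]\cup\{c-\alpha-D\}$ at $x=1$. Thus $\Phi(x)=cx$, $\mathrm{opt}=0$, and $\Delta=D$. Set $\mathrm{NN}(0)=\alpha$ and $\mathrm{NN}(1)=c-\alpha$, so that (4) holds.

At $x=0$, the surrogate forces $y=0$ and $s\ge\alpha$, so its least cost is $\lambda\alpha$. At $x=1$, every feasible triple costs at least $f(1,y)+s\ge c-\alpha$, and $(1,\alpha,0)$ attains this cost. Since $c-\alpha\le\lambda\alpha$, the decision $x^\star=1$ is optimal for (3), and it yields the gap $c$. It is the only optimal leader decision when $c<(1+\lambda)\alpha$.

**Example A.3 (Penalties below one).** Fix $0\le\lambda<1$, $c>0$, and $M>c/(1-\lambda)$. Take no leader constraints and

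$$
\mathcal Y=[0,M],\qquad f(x,y)=cx-y,\qquad g(x,y)=Mx-y,\qquad \mathrm{NN}(x)=cx.
$$

Then $\mathrm{NN}=\Phi$, $\Delta=0$, and $\mathrm{opt}=0$. The least surrogate cost at $x=0$ is $0$, while the feasible triple $(1,M,M)$ costs $c-(1-\lambda)M<0$. Hence $x^\star=1$, and the gap is the arbitrary number $c$.

## B Proof of the Approximation Guarantee

**Theorem 3.1 (restated).** *Let $\lambda\ge1$ and suppose (4) holds. Every optimal solution $(x^\star,\tilde y,s^\star)$ of (3) satisfies $\Phi(x^\star)\le\mathrm{opt}+(1+\lambda)\alpha$. Neur2BiLO returns a feasible solution $(x^\star,y^\star)$ of (1), of value $\Phi(x^\star)$, whenever (1) has a feasible solution with leader decision $x^\star$. Without coupling constraints, this is always the case.*

*Proof.* Let $(x,y)$ be any feasible solution of (1). Then $f(x,y)=\Phi(x)\ge\mathrm{NN}(x)-\alpha$, so $(x,y,\alpha)$ is feasible for (3). Therefore

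$$
\Phi(x^\star)-\alpha
\ \le\ \mathrm{NN}(x^\star)
\ \le\ f(x^\star,\tilde y)+s^\star
\ \le\ f(x^\star,\tilde y)+\lambda s^\star
\ \le\ f(x,y)+\lambda\alpha.
$$

The four steps use, in order, the error bound (4), the last constraint of (3), the inequality $(\lambda-1)s^\star\ge0$, and optimality in (3). Taking the infimum over $(x,y)$ proves the bound.

By (2), Step 2 searches exactly the feasible solutions of (1) with leader decision $x^\star$, and each has value $\Phi(x^\star)$. If $G$ does not depend on $y$, then $G(x^\star)\ge0$ by (3). Any optimal follower response to $x^\star$ then gives such a solution, and one exists by Assumptions 1 and 2. $\square$
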